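# A Sharp Threshold for Tree-based Counting in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast must a tree-based counting protocol run to keep up with churn? Krishnamurthy et al. studied this question for the Bellman–Ford protocol GAP, using approximate equations and simulation. We give a rigorous asymptotic answer for the steady-state mean of the estimate. The network is an Erdős–Rényi graph of expected size $N$ and mean degree $\lambda$ under Poisson churn. Let $r$ be the number of updates per node lifetime, and let $L=\log_\lambda N$. For polylogarithmic degrees $\lambda\ge(\ln N)^{1+\varepsilon}$, with ties broken by fixed random rankings, the mean estimate jumps from $o(N)$ to $(1-o(1))N$ at $r=L^2/\ln L$. We also determine the accuracy law through the transition. For all degrees from a constant above 1 to polylogarithmic, the mean estimate is $o(N)$ below half this rate under every rule for choosing parents, even a rule with instantaneous knowledge of the whole network.

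## 1 Introduction

A spanning tree is an economical way to add up values held in a network, since each node reports one number to one parent. Under churn the tree is never correct. Levels are stale, orphaned subtrees count to infinity, and partial sums are lost or counted twice. Krishnamurthy, Ardelius, Aurell, Dam, Stadler and Wuhib [1] asked how the resulting error depends on network size, degree and update rate. They derived approximate equations for the mean estimate, solved them numerically, and pointed out that their analysis is not rigorous. Here we determine the update rate that counting requires, and we bound what a better tree could gain.

**The Protocol.** We study GAP [2], in the form used in [1]. It maintains a breadth-first tree in the manner of Dolev, Israeli and Moran [3] and sums counts along that tree. It has no protection against loops or counting to infinity. The specification leaves ties open, and we let each node break them by a fixed random ranking of its neighbours.

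**The Model.** Nodes arrive as a Poisson process, have exponential lifetimes, and link to each other independently. They update at the ticks of Poisson clocks, on average $r$ times per lifetime. The typical distance to the root is $L=\log_\lambda N$. As in [1], the quantity of interest is the steady-state mean of the root's estimate. Divided by $N$, it gives the accuracy $\alpha$.

**The Results.** For polylogarithmic degrees $\lambda\ge(\ln N)^{1+\varepsilon}$, and $r$ between a constant multiple of $L^2/\ln L$ and $L^2\ln^2L$, we prove
$$\alpha=(1+o(1))\frac{\rho}{1+\rho},\qquad \rho=L\,e^{-L^2/r}(\ln L)^{O(1)} .$$
Together with bounds at lower and higher rates, this gives a sharp threshold at $r=L^2/\ln L$. At constant degree we locate the required rate within a factor of about $\ln^2L$.

The formula has a simple reading. Each node on a path must survive from the moment level information passes it on the way out until the count passes it on the way back. This has probability about $e^{-L^2/r}$. A count that meets a broken path is rerouted, and it gets roughly $L$ attempts before its holder fails. Most of the proof goes into showing that counting to infinity does not spoil these attempts.

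We also show that, with the summation rule unchanged, no choice of parents works below $\frac12L^2/\ln L$. In the degree range above, GAP is therefore within a factor of two of every tree-maintenance rule.

**Related Work.** The closest work is [1]. Its recursion multiplies the fractions of stable nodes at successive levels. Inserting $1-x/r$ at level $x$ would suggest the factor $e^{-L^2/r}$, but that paper states no asymptotic law. Nyers and Jelasity [4] compare trees with gossip experimentally. Bawa et al. [5] study validity guarantees for aggregates in dynamic networks.

Liben-Nowell, Balakrishnan and Karger [6] prove a logarithmic lower bound on the maintenance per half-life needed for connectivity. Becchetti et al. [7] analyse flooding in closely related churn models. Augustine et al. [8] use flooding-based estimation under adversarial churn. Such methods do not report to a single parent, and our lower bound does not apply to them. We know of no earlier rigorous accuracy threshold for tree-based aggregation under continual churn.

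Our packet representation adapts the spine method for branching processes [9]. The description of Bellman–Ford levels by walks backward in time is folklore.

**Structure of Paper.** Sections 2 and 3 define the network and the protocol and state the results. Section 4 reduces accuracy to the fate of one packet. Section 5 treats low and high rates. Sections 6 and 7 prove the accuracy law, and Section 8 discusses what remains open. The supporting probabilistic estimates are in the appendix.

## 2 Network Model

Time is scaled so that nodes update at rate 1 and fail at rate $\mu=1/r$. Nodes are born at the points of a Poisson process of rate $N\mu$ on $\mathbb R$, with independent exponential lifetimes of mean $r$. The root $o$ is always alive. Every pair of nodes is adjacent independently with probability $p=\lambda/N$, and $G(t)$ is the graph induced on the nodes alive at time $t$. Each node has a *clock*, an independent rate-1 Poisson process of *ticks* on $\mathbb R$.

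Throughout, $\varepsilon\in(0,1/2)$ is fixed, $N\to\infty$, and
$$r\ge1,\qquad 1+\varepsilon\le\lambda\le(\ln N)^{1/\varepsilon},\qquad L=\ln N/\ln\lambda .$$
In particular $\ln N=O(L\ln L)$.

We use the Mecke formula [10]. For a Poisson process $\omega$ with intensity $\nu$ and a function $F\ge0$,
$$E\sum_{z_1,\dots,z_n\in\omega\text{ distinct}}F(\omega,z)=\int E\,F(\omega\cup\{z_1,\dots,z_n\},z)\,\nu^{n}(dz).$$
Similarly, adding an edge multiplies the weight of a configuration by $p/(1-p)$, and postponing a death by time $s$ multiplies it by $e^{-\mu s}$.

## 3 The Protocol

Each ordered pair of nodes has an independent uniform *priority* $\pi_v(u)\in[0,1]$. A node $v\neq o$ updates at its birth and at every tick during its life, as follows.

- Its *level* becomes one plus the least level among its live neighbours, where $\min\emptyset=\infty$.
- Its *parent* becomes the live neighbour $u$ of least level, with ties resolved by least $\pi_v(u)$. An isolated node has no parent.
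- Its *aggregate* $\mathit{agg}_v$ becomes one plus the sum of the aggregates of the live neighbours whose parent is $v$.

The root has level 0 and updates only its aggregate. There are arbitrarily early times at which only the root is alive, so these rules define a unique steady state. The *accuracy* is $\alpha=(E[\mathit{agg}_o]-1)/N$.

**Theorem 3.1.** *Fix $K>0$. Suppose that $\lambda\ge(\ln N)^{1+\varepsilon}$ and $L^2/(K\ln L)\le r\le L^2\ln^2L$. Then*
$$\alpha=(1+o(1))\frac{\rho}{1+\rho},\qquad\text{where}\quad \ln\rho=\ln L-\frac{L^2}{r}+O(\ln\ln L).$$

A *parent rule* keeps the update times and the aggregate rule. At each update it may choose the parent using the entire past of the whole system and independent randomness. We consider such rules in a steady state.

**Theorem 3.2.** *Fix $\zeta\in(0,1/2)$. There are $C,c>0$ such that, for large $N$, every $r\le L^3$ and every parent rule,*
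$$\alpha\le C\Big(1+\frac rL\Big)\prod_{1\le i\le(1-\zeta)L}\Big(1+\frac ir\Big)^{-1}+N^{-c}.$$
*In particular $\alpha\to0$ if $r\le(\frac12-\zeta)L^2/\ln L$.*

**Proposition 3.3.** *Let $\mathcal C$ be the component of the root. If $r/(L^2\ln L)\to\infty$, then GAP satisfies $E(|\mathcal C|-\mathit{agg}_o)^+=o(N)$. If also $\lambda\to\infty$, then $E|\mathit{agg}_o-N|=o(N)$.*

Taking $K=3$ and combining the three statements gives the threshold.

**Corollary 3.4.** *Let $\lambda\ge(\ln N)^{1+\varepsilon}$ and fix $\zeta>0$. For GAP, $\alpha\to0$ if $r\le(1-\zeta)L^2/\ln L$, and $\alpha\to1$ if $r\ge(1+\zeta)L^2/\ln L$.*

## 4 The Packet Model

Add to the network a node $X_0$ that updates at time $t_0=0$. It is born at that time with probability $\mu/(1+\mu)$, and otherwise has an exponential age of mean $r$. This is the view from a typical update. Let $t_1<t_2<\cdots$ be an independent rate-1 Poisson process on $(0,\infty)$.

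At *step* $k$, the *holder* $X_k$ has a packet and updates at time $t_k$. Its ticks in $(t_k,t_{k+1})$ are suppressed. At time $t_{k+1}$ its parent performs an extra update and becomes $X_{k+1}$. The packet is *lost* if there is no parent, or if the holder or the parent dies before the hop. It is *delivered* if it reaches $o$.

**Lemma 4.1.** *For every parent rule, $\alpha=(1+\mu)P(\text{delivered})$. Given the past at a step with a parent, the packet is lost before the next step with probability between $\mu/(1+\mu)$ and $2\mu$. In particular $\alpha\le1$.*

*Proof.* Call a sequence of updates $(v_0,s_0),\dots,(v_n,s_n)$ in the original system a *chain* if $v_{i+1}$ is the parent chosen at $(v_i,s_i)$, and $v_i$ neither updates nor dies in $(s_i,s_{i+1}]$. By the aggregate rule, the value written at an update is the number of chains ending there.

The root updates at the ticks of a rate-1 Poisson clock. Hence $E[\mathit{agg}_o]-1$ is the rate at which nontrivial chains end at $o$. Non-root updates occur at rate $N(1+\mu)$. To count the chains starting at one of them, apply the Mecke formula to the ticks $s_1,\dots,s_n$. This inserts those ticks. The requirement that $v_i$ does not update contributes a factor $e^{-(s_{i+1}-s_i)}$ and suppresses its ticks in that interval. The result is exactly the packet process. The bounds on loss follow from memorylessness. ∎

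## 5 Aggregation at Low and High Rates

*Proof of Theorem 3.2.* Put $d=\lfloor(1-\zeta/3)L\rfloor$ and $n=\lfloor\zeta L/3\rfloor$. The packet is still travelling at time $r\ln N$ with probability at most $1/N$. Cut $[0,r\ln N]$ into intervals of length $r/L$. The nodes alive at some time in one interval form a random graph of mean degree $\lambda(1+1/L)$. With probability $1-O(1/N)$, all these graphs have the following two properties.

(i) *Every ball of radius $j\le L$ has at most $\lambda^j\ln^5N$ nodes.* By the Chernoff bound, successive layer sizes satisfy $Z_{i+1}\le(1+3/L)\lambda\max(Z_i,\ln^4N)$.

(ii) *At most $2^m$ paths of length at most $d$ join any node to $o$, where $m=\lceil12/\zeta\rceil$.* Otherwise their union has at least $m$ independent cycles. It then contains one such path with $m$ ears attached in succession, each of length at most $d$. The expected number of these subgraphs is at most $N(L^{O(1)}\lambda^d/N)^{m+1}\le N^{-2}$.

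For a delivered packet, define paths $Q_k$ from $X_k$ to $o$ by backward induction. If $X_k\in Q_{k+1}$, let $Q_k$ be the part of $Q_{k+1}$ from $X_k$ on. Otherwise prepend $X_k$. Then $|Q_k|\le|Q_{k+1}|+1$, and the $j$th node after $X_k$ on $Q_k$ is the holder at some step $\ge k+j$.

Call $k$ *short* if $|Q_k|\le d$ and $Q_k\subset G(t_k)$. The last step is short, while step 0 is short with probability $N^{-\Omega(1)}$. If step 0 is not short, let $k_0-1$ be the last step that is not. There are two cases.

In the first case, $|Q_{k_0-1}|\le d$. Then a birth between the two steps completes a path of length at most $d$ from the current holder to $o$. By (i), such births occur at rate at most $N\mu p^2\,d\,\lambda^d\ln^{10}N$. This case therefore has probability $N^{-\Omega(1)}$.

In the second case, $|Q_{k_0}|=d$. Let $k$ be the multiple of $n$ in $[k_0,k_0+n)$. Then $G(t_k)$ contains a path from $X_k$ to $o$, of length in $(d-n,d]$, whose $j$th node survives until $t_{k+j}$ for every $j$. Given the past at $t_k$, a specified path does so with probability at most
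$$E\exp\Big(-\mu\sum_{j=1}^{d-n}(t_{k+j}-t_k)\Big)=\prod_{i=1}^{d-n}(1+i\mu)^{-1}.$$
By (ii) there are at most $2^m$ candidate paths. The packet reaches step $k$ with probability at most $(1+\mu)^{-k}$, and these probabilities sum over multiples of $n$ to at most $1+r/n$. This proves the bound.

The bound increases with $r$. At $r=(\frac12-\zeta)L^2/\ln L$ it is $L^{1-(1-\zeta)^2/(1-2\zeta)+o(1)}=o(1)$. ∎

For GAP we describe levels by walks. Start from an update of $v_0$ at time $s_0$, and consider a walk $v_0,\dots,v_n=o$ that meets $o$ only at its end. Its $i$th *move* goes to $v_i$ and *reads* that node at time $s_{i-1}$. Let $s_i$ be the last update of $v_i$ before $s_{i-1}$. The walk is *valid* if every node is alive when read. Unrolling the level rule shows that the level written at an update is the least length of a valid walk from it. The same holds in the packet process.

*Proof of Proposition 3.3.* Let $\Delta_0=CL\ln L$ with $C$ large, and let $H$ be the graph on the nodes alive at some time in $[-2\Delta_0,0]$. With high probability $H$ has $e^{O(L\ln L)}$ walks of length at most $2L$. Following last ticks along one of them, starting at time $-\Delta_0$, passes $-2\Delta_0$ with probability at most $4^Le^{-\Delta_0/2}$. Births and later starting times only make reads later. So with high probability, every valid walk of length at most $2L$ started in $[-\Delta_0,0]$ lies in $H$.

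By the standard estimate for typical distances in supercritical random graphs [11], the root's component in $H$ has in expectation $o(N)$ nodes at distance greater than $2L$. For a node $y_n$ at distance $n\le2L$, define a path by letting $y_{j-1}$ be the neighbour of $y_j$ of least priority among those at distance $j-1$.

Given $H$ and the priorities, lifetimes and clocks are independent across nodes. Since $L\Delta_0\mu\to0$, the following hold with probability $1-o(1)$.

- The whole path is alive throughout $[-2\Delta_0,0]$.
- The nodes $y_1,\dots,y_n$ tick in this order during $[-\Delta_0,-\Delta_0/2]$.
- Following last ticks from time 0 along $o,y_1,\dots,y_n$ stays after $-\Delta_0/2$.

Then from time $-\Delta_0/2$ on, each $y_j$ has level $j$ and parent $y_{j-1}$. So a chain starting at $y_n$ contributes to $\mathit{agg}_o$ at time 0. This proves the first claim. The second follows because $|\mathcal C|=(1-o(1))N$ with high probability and $\alpha\le1$. ∎

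## 6 Routes

From now on we assume the hypotheses of Theorem 3.1. Put $\eta=\varepsilon/10$, so that $\lambda\ge L^{1+10\eta}$. We use the lengths
$$h=\lceil\ln^4L\rceil,\qquad D=\lceil L+K+10\rceil,\qquad D'=D-4h,$$
and the time scales
$$\gamma=L^{1-2\eta},\quad\delta=L^{1-\eta},\quad b=\lfloor L/\ln L\rfloor,\quad\Delta=L\ln^3L,\quad\Delta'=L\ln^7L,\quad M=\lceil L^3\rceil.$$
Note that $\mu L\delta\le KL^{-\eta}\ln L$ and $\mu Lb\le K$. A quantity is *negligible* if it is $L^{-\omega(1)}$. We write $A\lesssim B$ if $A\le(\ln L)^{O(1)}B$ up to a negligible additive error.

On a path ending at $o$, the *height* of a node is the number of edges remaining. The *reduction* of a walk is obtained by repeatedly erasing immediate backtracks.

**Witnesses.** Let $\ell_k$ be the level written at step $k$, and let $\theta_k$ be the priority that $X_k$ assigns to its parent. We define graphs $U_k$ inductively, starting with $U_{-1}=\{X_0,o\}$ and no edges.

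Step 0 is *active*. At an active step $k$, call a valid walk *old* if its reduction lies in $U_{k-1}$. If $\ell_k\le D$, the *witness* $W_k$ is a shortest valid walk whose first move goes to the parent. We prefer old walks, and break remaining ties lexicographically by birth times. Put $U_k=U_{k-1}\cup W_k$. If $W_k$ is not old, step $k$ is an *adoption*, and the reduction of $W_k$ is the adopted *route*.

Suppose step $k$ has a witness and the packet survives to step $k+1<M$. If $X_{k+1}$ is within distance $7h$ of $o$ in $U_k$, the packet is *close* and the construction stops. Otherwise step $k+1$ is active. Our three main quantities are
$$q=P(\text{the packet becomes close}),\qquad T=E[\#\text{active steps}],\qquad a=E[\#\text{adoptions}].$$

Removing competitors does not change a minimum. This gives the *deletion principle*: the witnesses $W_0,\dots,W_k$ are unchanged if we delete nodes or edges outside $U_k$. They are also unchanged if a node other than $X_0,\dots,X_k$ is made to die earlier, but after all its reads by these witnesses.

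**Two deterministic facts.**

**Lemma 6.1.** *The reduction of a valid walk is valid, unless one of its nodes has already died when the reduction reads it.*

*Proof.* The edges of the reduction occur in order in the walk. By induction, the reduction crosses each of them no earlier in time than the walk does. So it reads no node before that node's birth. ∎

For a reduced walk $Q$ from $v$ to $o$, let $\ell_Q(t)$ be the least length of a valid walk with reduction $Q$ from the last update of $v$ up to time $t$. It is $\infty$ if there is no such walk or $v$ is not alive. For a route $A$ adopted at step $k_0\le k$, let $A^k$ be the reduction of the walk $X_k,X_{k-1},\dots,X_{k_0}$ followed by $W_{k_0}$. That walk is valid, so $\ell_{A^k}(t_k)<\infty$.

**Lemma 6.2.** $\ \ell_{A^{k+1}}(t_{k+1})\ge\min\{\ell_{A^{k+1}}(t_k),\ \ell_{A^k}(t_k)+1\}\ge\ell_{A^k}(t_k)-1.$

*Proof.* At an update of $v$, the value $\ell_Q$ becomes one plus the least value among the tail of $Q$ and its reduced extensions $uQ$. A valid walk with reduction $uQ$ has a valid suffix with reduction $Q$. So no extension becomes finite before $Q$ does, and the first finite value of $\ell_Q$ comes from its tail.

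We claim that $\ell_Q$ never decreases once it has been finite. Argue by induction over updates in time order. Let $s<s'$ be consecutive updates of $v$, with $\ell_Q$ finite at or before $s$. The tail, and every extension that has been finite by time $s$, do not decrease between $s$ and $s'$. Any other extension that becomes finite in $(s,s')$ starts at $\ell_Q(s)+1$. Hence $\ell_Q(s')\ge\ell_Q(s)$.

If $\ell_{A^{k+1}}$ has been finite by time $t_k$, the claim gives the first inequality. Otherwise $A^{k+1}$ is an extension of $A^k$. Its first finite value is then $\ell_{A^k}(t_k)+1$, because the holder does not update before $t_{k+1}$. The second inequality is the update rule at step $k$. ∎

**Typical configurations.** Divide $[0,2M]$ into *blocks* $J=[t_J,t_J+b)$. Let $H_J$ be the graph induced on the nodes alive at some time in $[t_J-\Delta,t_J+\Delta]$.

Divide $[-M,3M]$ into *cells* of length $\gamma$. A cell is *idle* for a node if the node is alive throughout it and its clock does not tick. A node is *stable* for $J$ if it has no idle cell and is alive throughout $[t_J-\Delta,t_J+3\Delta']$. The root counts as stable. At step $k$, stability refers to the block containing $t_k$.

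Let $\tau_v(s)$ be the latest point before $s$ among the ticks and the birth time of $v$. A path is *regular* if every subpath $y_1,\dots,y_j$ avoiding $o$, in either direction, satisfies
$$|\tau_{y_j}\circ\cdots\circ\tau_{y_1}(s)-(s-j)|\le L^{2/3}\qquad\text{for all }s\in[-M,3M].$$

Finally, form $H_J/U_k$ from $H_J$ by deleting the edges of $U_k$ and merging the nodes of $U_k$ into a single node $*$. Loops and double edges count as cycles.

A configuration is *nice* if the following hold for every block $J$.

- **(N1)** For $k\le M$ and $j\le2L$, we have $t_{k+1}-t_k\le\ln^2L$ and $|t_{k+j}-t_k-j|\le L^{2/3}$. The packet makes fewer than $M/2$ hops.
- **(N2)** Every node of $H_J$ has $(1\pm L^{-\eta})\lambda$ neighbours in $H_J$, of which at most $L^{-\eta}\lambda$ are unstable. All the nodes adjacent to it have at most $L^{3\eta}$ idle cells in total. Balls of radius $j\le D$ in $H_J$ have at most $\lambda^{j+h/2}$ nodes.
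- **(N3)** Every valid walk of length at most $D$ from step $k$ reads its nodes after time $t_k-\Delta/2$.
- **(N4)** There is a set $\mathcal W_J$ of $\Omega(\lambda^{D'})$ nodes, each with a regular path of length $D'$ to $o$. On these paths, the node of height $i$ is alive at all times within $3b$ of $t_J-D+i$.
- **(N5)** Let $v\in H_J$ be a holder and let $h/\lambda\le\theta\le1$. At least $\theta\lambda/2$ stable neighbours of $v$ have priority below $\theta$. At most $2\theta\lambda$ of its neighbours in $H_J$ have priority at most $\theta$.
- **(N6)** For any $k$, let $F\ni *$ be a connected subgraph of $H_J/U_k$ that has at most $D$ edges and contains a cycle. Then it has only one cycle. The cycle and its connection to $*$ together have at least $D-h$ edges. Every path in $F-*$ is regular, and every such path with at least $L/10$ nodes has a node that dies before $t_J+\Delta'$.

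**Lemma 6.3.** *The probability that the configuration is not nice is negligible.*

The proof is in the appendix. It lets us ignore non-nice configurations in any count bounded by $L^{O(1)}$.

**Lemma 6.4.** *In a nice configuration, the following hold for every step $k$ with a witness. Here "new" means outside $U_{k-1}$.*

*(a) If $k$ is not an adoption, the new edges form pendant trees. If $k$ is an adoption, its route is a path containing a* chord*: a subpath of at least $D-h$ new edges that meets $U_{k-1}$ exactly in its two ends. The other new edges form pendant trees. Apart from one traversal of the chord, $W_k$ makes at most $h$ moves. Its update times satisfy*
$$|s_i-s_h+i-h|\le\delta/4\quad(h\le i<\ell_k-h),\qquad s_i\le t_k-i+\delta/2\quad(i<\ell_k).\tag{1}$$

*(b) $U_k$ has no cycle shorter than $D-h$. Every path in any $H_J$ that is shorter than $D-h$ and has both ends in $U_k$ lies in $U_k$. The ball of radius $L/3$ in $H_J$ around a node of $U_k$ is a tree.*

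*(c) Cut every route just below its node of height $2h$. The component of $X_0$ in what remains of $U_k$ is a tree that contains the packet's trajectory and not $o$. Every old walk of length at most $D$ has reduction $A^k$ for an earlier route $A$. A packet that becomes close has* traversed *some route: after adopting it, the packet has held its nodes in order down to height $7h$.*

*(d) Let $z$ lie on $W_k$. Let $P$ be a path in some $H_J$ from $z$ to $o$, of length $n\in(8h,D']$, whose nodes above height $h$ are new. If $k$ is an adoption, then $W_k$ visits $z$ only at moves $i$ with $|i-(D-n)|\le3h$. Otherwise $W_k$ climbs $P$ from height $h$ to reach $z$, and later descends it.*

*Proof.* We use induction on $k$.

(a) By (N3), the witness maps to a closed walk at $*$ in $H_J/U_{k-1}$, where $t_k\in J$. Let $F$ be its image. If $F$ is a tree, the new edges are pendant and $W_k$ is old.

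Otherwise (N6) applies, and at most $h$ moves use edges of $U_{k-1}$. If the cycle avoided $*$, each excursion would return to the node of $U_{k-1}$ from which it left. Then $X_k$ would be within distance $h$ of $o$, which is impossible at an active step. So the cycle passes through $*$. It is too long to be covered twice, so the walk winds round it once. This is the chord. The parts of the reduction before and after it are paths by (b), and they are disjoint because the step is active.

The moves strictly between $h$ and $\ell_k-h$ visit new nodes. These have never been holders, so their clocks are unmodified. This part of the walk splits into at most $h+1$ regular paths, which gives (1).

(b) Every new cycle contains the whole chord. The other claims follow from this and (N6).

(c) Call a route's node of height $2h$ its *foot*. By (b), feet are at distance $2h$ from $o$, so an active holder is more than $5h$ from every foot. A new chord starts within $h$ of the holder, hence inside the tree. It ends within $h$ of $o$, hence outside the tree. Cutting the chord therefore leaves a tree, and pendant edges preserve this.

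The reduction of an old walk follows the tree for more than $5h$ edges to some foot. From there it agrees with that foot's route, since otherwise there would be a cycle shorter than $D-h$. Finally, a close packet is within $5h$ of a foot. The tree path to it from the start of that route contains the route down to height $7h$.

(d) By (b), $P\subset U_k$. Its initial new part has at least $n-h$ edges and joins $z$ to $*$ in $F$. If $F$ is a tree, this is the only way to reach $z$. Otherwise this part joins the chord within $h$ edges and follows it to one end. That end is within $h$ of $o$ in $U_{k-1}$, so it is the terminal end. The bound on $i$ now follows from (a). ∎

**Lemma 6.5.** *In a nice configuration, any $5\Delta'$ consecutive active steps include an adoption. If the packet traverses a route whose nodes of height at most $8h$ were stable at its adoption, then it is delivered.*

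*Proof.* Let $R$ be adopted at step $k_0$. By (N6), it has a node $z$ of height between $L/10$ and $L/4$ that dies before $t_{k_0}+\Delta'$. Suppose the packet is at $z$, or has walked straight down $R$ from $z$, and no lower node of $R$ has died. The rest of $R$ is then valid by Lemma 6.1. By (N3) and Lemma 6.4(b), it is the unique shortest valid walk. So the parent is the next node of $R$.

For the second claim, consider the first visit to $z$. Each lower node is either stable or still to be held. By induction, the packet walks straight down $R$ to the root.

For the first claim, suppose there is no adoption in $(k,k']$, where $k'=k+\lceil4\Delta'\rceil$ has a witness. Then $W_{k'}$ has reduction $R^{k'}$ for a route $R$ adopted at some $k_0\le k$. Every node of $R$ is either held between steps $k_0$ and $k'$ or read by $W_{k'}$. These reads take place after $t_k+2\Delta'$, so $z$ is held. From the first visit to $z$, each lower node is still to be held or read. So the packet walks straight down $R$ and becomes close before step $k'$, a contradiction. ∎

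## 7 Aggregation Near the Threshold

We show that $a$ is about $T/L$ and that $q$ is about $e^{-L^2/r}a$. We do not track the packet while levels count to infinity. Instead we compare configurations that differ by one edge, by one path, or by the lifetimes along one route.

**Exposure.** The higher the packet's level, the more potential routes could attract it. At an active step put
$$\xi_k=\begin{cases}\lambda^{\ell_k-L}\max(\theta_k,1/\lambda)&\text{if }\ell_k\le D,\\ \lambda^{D-L}&\text{otherwise.}\end{cases}$$
Let $\xi(v,J)$ be the largest $\xi_k$ over active steps with $X_k=v$ and $t_k\in J$, or zero if there is none. The total *exposure* is $x=E\sum_{v,J}\xi(v,J)$. The sum is always at most $L^{O(1)}$.

**Lemma 7.1.** $x\lesssim a$.

*Proof.* Take a nice configuration and a pair $(v,J)$ with $\xi(v,J)\ge\lambda^{-h}$. The other pairs contribute negligibly. Let step $k$ attain the maximum.

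If $\ell_k\le D$ and $\theta_k\ge h/\lambda$, put $\ell=\ell_k$ and let $S$ be the set of stable neighbours of $v$ with priority below $\theta_k$. Otherwise put $\ell=\min(\ell_k-1,D)$ and let $S$ be the set of all stable neighbours. Remove from $S$ the node from which the packet first entered $v$ during $J$, if there is one. Then $\ell\ge D-2h$, and (N2) and (N5) give
$$|S|\,\lambda^{\ell-1-L}\ge\xi(v,J)/(3h).$$

Let $y$ be the end of a path of length $\ell-D'-1$ that leaves $v$ through $S$ and continues through stable nodes. By (N2) and Lemma 6.4(b), there are at least $\frac12|S|\lambda^{\ell-D'-2}$ such nodes. Let $w\in\mathcal W_J$ be distinct from $y$ and not adjacent to it, with a path that avoids $U_{k-1}$ above height $h$. By (N2), these conditions exclude only $L^{O(1)}\lambda^{D'-h/2}$ nodes.

Call $(J,\ell,y,w)$ a *proposal*. A proposal determines $v$. Indeed, the trajectory during $J$ and all the paths to nodes $y$ lie in a tree, by Lemma 6.4(b). Root this tree at the first holder in $J$. Then $v$ is the ancestor of $y$ at distance $\ell-D'-1$. Summing over $(v,J)$ gives
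$$x\lesssim p\,E[\#\text{proposals}].\tag{2}$$

Now add the edge $yw$, and consider the walk of length $\ell$ from $v$ through $y$ and $w$ to $o$. If the trajectory is unchanged up to step $k$, this walk is valid there. To see this, note that stable nodes update at intervals of at most $3\gamma$. Also, the path from $w$ is regular and contains no past holder, so its node of height $i$ is read within $\delta$ of $t_k-D+i$. The walk strictly improves on $(\ell_k,\theta_k)$. By the deletion principle, some witness in the new configuration therefore uses $yw$, for the first time at a step $k'\le k$.

Suppose the new configuration is nice, and apply Lemma 6.4(d) to the path from $w$. A witness is too short to climb and descend this path, so $k'$ is an adoption. Given this adoption, we count the possible proposals.

- The edge $yw$ is among the first $8h$ moves of $W_{k'}$.
- There are $O(h)$ values of $\ell$.
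- By (N6), a node on the path from $w$ dies before $t_{k'}+\Delta'$. Hence $t_{k'}-b\le t_J\le t_{k'}+\Delta'+D$, which leaves $O(\Delta'/b)$ blocks.

So each adoption arises from $(\ln L)^{O(1)}$ proposals. A configuration that is not nice arises from $L^{O(1)}$ proposals, since $yw$ lies on one of its witnesses. Adding an edge multiplies weights by $p/(1-p)$, so the right side of (2) is $\lesssim a$. ∎

Since $a\le M$, the lemma implies
$$P(\text{some active step has }\ell_k>D)\le\lambda^{L-D}x=O(L^{-K-6}).\tag{3}$$
So step 0 is an adoption with high probability, and $a\ge1/2$. With high probability the packet is neither lost nor close during its first $L/2$ steps. Together with Lemma 6.5, this gives
$$L/3\le T\lesssim La.\tag{4}$$

**Most routes are usable.** Write a route as $R=(R_0,R_1,\dots,o)$. Its *middle* consists of the nodes with height in $(8h,D']$. An adoption at step $k$ is *tidy* if the following hold.

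- **(T1)** $W_k=R$.
- **(T2)** $R_0$ and $R_1$ live until $t_k+\delta$.
- **(T3)** $R_1$ has updated during $[t_k-3\gamma,t_k]$.
- **(T4)** All other nodes of $R$ outside the middle are stable.

**Lemma 7.2.** *The expected number of adoptions that are not tidy is $\lesssim L^{-\eta}a$.*

*Proof.* Whether a step is an adoption depends only on the past. So by memorylessness, (T2) fails for at most $2\mu\delta a$ adoptions in expectation.

Next consider steps at which (T3) fails and $\theta_k\le L^{4\eta}/\lambda$. In a nice configuration, each such step reveals an idle cell of the parent. A cell is used only once, because the parent updates when it receives the packet. The trajectory up to the first arrival at $v$ does not depend on $\pi_v$. By (N2) and (4), the expected number of these steps is $\lesssim TL^{7\eta}/\lambda\lesssim L^{-\eta}a$.

For the remaining cases, take an adoption at step $k$ in a nice configuration. Record the holder $v$, the block $J$, the length $\ell=\ell_k$ and the parent $u$. Record also the nodes $y,y'$ of $R$ just before and just after the middle. The middle has $n=D'-8h$ nodes, all new. By (1), there is a multiple $\sigma$ of $b$ in $[t_J-\Delta,t_J]$ such that its node of height $i$ is alive at some time within $2b$ of $\sigma+i$. The Mecke intensity of such paths between given nodes $y,y'$ is at most
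$$O(\Delta/b)\,p^{n+1}\big(N(1+4b\mu)\big)^n\le(\ln L)^{O(1)}\lambda^{n+1-L}.\tag{5}$$

Delete the middle. Step $k$ remains active with holder $v$, and its new pair $(\ell_k,\theta_k)$ is lexicographically at least $(\ell,\pi_v(u))$. The upper bounds in (N2), and those in (N5) at $v$, survive the deletion. By the Mecke formula, it suffices to count the possible records in the resulting configuration and multiply by (5).

Given $(v,J)$, the possible pairs $(\ell,u)$ satisfy
$$\sum_{(\ell,u)}\lambda^{\ell-1-L}=O(h)\,\xi(v,J).\tag{6}$$
If (T1) holds, then $y$ ends a path of length $\ell-D'-2$ from $u$, and $y'$ ends a path of length $8h$ from $o$. There are at most $2\lambda^{\ell-n-2}$ choices of $(y,y')$. With (5) and (6), the total is $\lesssim x$. Each failure gains a further factor.

- If (T1) fails, then $|R|\le\ell-2$. So $y$ is within distance $\ell-D'-3$ of $v$, which gains a factor $O(1/\lambda)$.
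- If (T1) holds and (T4) fails, one of the two short paths contains an unstable node. This gains a factor $O(hL^{-\eta})$.
- If (T3) fails and $\pi_v(u)>L^{4\eta}/\lambda$, then $u$ is one of at most $L^{3\eta}$ neighbours with an idle cell. Each such pair has $\lambda^{\ell-1-L}\le L^{-4\eta}\xi(v,J)$, and the sum over $\ell$ is geometric. So the sum in (6) becomes $O(L^{-\eta})\xi(v,J)$.

The lemma now follows from Lemma 7.1. ∎

A tidy adoption is *clean* if every middle node $R_j$ lives until $t_k-j+2\delta$. In a nice configuration, (1), (T3) and (T4) show that a tidy witness reads $R_j$ after $t_k-j-\delta$. So a tidy adoption that is not clean has a death in a window of length $3\delta$.

**Lemma 7.3.** *Take a tidy adoption at step $k$ in a nice configuration, and a middle node $z=R_j$ with death time $d$. Postpone its death. Then $z$ lies on a witness of the new configuration, for the first time at a step $k'\le k$. Suppose the new configuration is nice. Then $k'$ is an adoption whose witness visits $z$ only at moves within $4h$ of $j$. Moreover, either $W_0,\dots,W_k$ are unchanged or $d<t_{k'}-j+\delta$.*

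*Proof.* The two histories agree until a new witness $W'$ contains $z$, so $k'\le k$. If $W'$ is valid in the original configuration, it is the original witness, and $k'=k$.

Otherwise $W'$ reads $z$ after time $d\ge t_k-j-\delta$. Apply Lemma 6.4(d) to the part of $R$ from $z$ to $o$. If $k'$ were not an adoption, $W'$ would pass the node of height $8h$ on its way up to $z$, at a time between $d$ and $t_k$. From that update the stable remainder of $R$ is valid, so $W'$ would not be shortest. Hence $k'$ is an adoption. The remaining claims follow from Lemma 6.4(d) and (1). ∎

**Lemma 7.4.** *The expected number of adoptions that are not clean is $\lesssim L^{-\eta}a$.*

*Proof.* By Lemma 7.2 we need only count tidy adoptions. Represent each death as the first mark after birth in a Poisson process of rate $\mu$. Suppose a middle node $z=R_j$ dies at a time $d$ between $t_k-j-\delta$ and $t_k-j+2\delta$. Remove that mark.

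If the new configuration is nice, Lemma 7.3 shows that $z$ occurs at some move $i$ of the witness of an adoption $k'$, with $|d-(t_{k'}-i)|\le3\delta$. By the Mecke formula for the marks, these cases contribute at most $6\delta\mu Da\lesssim L^{-\eta}a$. If the new configuration is not nice, $z$ still lies on one of its witnesses, so the contribution is negligible. ∎

**Following a route.**

**Lemma 7.5.** *Take a clean adoption at step $k$ in a nice configuration, and an integer $m\ge h$. Suppose every middle node $R_j$ lives until $t_k-j+2\min(j,m)+\delta$; this is automatic for $m=h$. Then for $m$ steps the packet follows $R$, with the tails of $R$ as witnesses, unless it first becomes close or makes another adoption. Such an adoption occurs within $h$ steps and has level less than $\ell_k$.*

*Proof.* Suppose the packet has followed $R$ so far, and consider step $k+i$ with $1\le i\le m$. By (N1), the assumed lifetimes carry the packet to $R_i$. By regularity, the tail of $R$ reads each later middle node $R_j$ before $t_k-j+2i+\delta$. So the tail is valid by Lemma 6.1, and it has length $\ell_k-i$.

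Let $A$ be a route adopted before step $k$. We have $\ell_{A^k}(t_k)\ge\ell_k$. We also have $\ell_{A^{k+1}}(t_k)\ge\ell_k$, since otherwise an old walk would have been preferred to $W_k$. Lemma 6.2 gives $\ell_{A^{k+1}}(t_{k+1})\ge\ell_k$, and then
$$\ell_{A^{k+i}}(t_{k+i})\ge\ell_k-i+1.$$
By Lemma 6.4(c), the tail is therefore the unique shortest old walk. It is the witness unless the step is an adoption. An adoption has level between $D-h$ and $\ell_k-i$, which forces $i\le h$. ∎

Call a clean adoption *final* if there is no adoption in the next $h$ steps. Let $f$ be the expected number of final adoptions. Levels at adoptions lie in $[D-h,D]$. So by Lemma 7.5, at most $h$ consecutive adoptions are clean and not final. Lemma 7.4 gives $a\lesssim f+L^{-\eta}a$, and hence
$$a\lesssim f.\tag{7}$$

**Lemma 7.6.** $f\lesssim e^{L^2/r}q$ *and* $f\lesssim T/L$.

*Proof.* Let $m=D$ or $m=b$. Given a final adoption at step $k$ in a nice configuration, postpone the death of each middle node $R_j$ by $2\min(j,m)$, one node at a time.

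As long as the configuration remains nice, Lemma 7.3 shows that $W_0,\dots,W_k$ do not change. The adoption also remains final. Indeed, the witness of a first adoption at step $k+i$ with $i\le h$ would meet $U_k$ only within distance $h$ of $R_i$ or of $o$. It would avoid the middle, so it would also have been valid before the change.

Suppose instead that some change produces a configuration that is not nice. The node just changed lies on one of its witnesses. Given that node and the indices $j$ and $k$, we can undo the change, read off $R$, and recover the original configuration. There are $L^{O(1)}$ choices, and the weights differ by a factor $L^{O(1)}$. So these cases are negligible.

On the other cases the map is injective, and it multiplies weights by at least $\exp(-2\mu\sum_{j\le D}\min(j,m))$.

For $m=D$ this factor is $(1-o(1))e^{-L^2/r}$. By Lemma 7.5, the packet then becomes close without another adoption. This happens for at most one adoption in each configuration, which proves the first bound.

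For $m=b$ the factor is bounded below by a constant. The next $b$ steps are then active and contain no adoption, unless the packet becomes close. The expected number of such adoptions is at most $T/b+1$, which is $\lesssim T/L$ by (4). ∎

**Lemma 7.7.** *We have $q\lesssim e^{-L^2/r}a$. The probability that the packet becomes close but is not delivered is $\lesssim L^{-\eta}e^{-L^2/r}a$.*

*Proof.* In a nice configuration, a close packet has traversed a route $R$, adopted at some step $k$. Each middle node $R_j$ is held at a step $\ge k+j$, so it lives until $t_k+j-\delta$.

For every middle node with $j>\delta$, advance its death by $2(j-\delta)$. It still lives until $t_k-j+\delta$. By (1), this is later than every read of it by $W_k$, and it lies on no earlier witness. By the deletion principle, step $k$ still adopts $R$. The map is therefore injective on pairs of a configuration and an adoption. It multiplies weights by
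$$\exp\big(\mu L^2-O(\mu L\delta)\big)=(1+o(1))e^{L^2/r},$$
which gives the first bound.

If the packet is not delivered, Lemma 6.5 shows that $R$ has an unstable node of height at most $8h$. The map preserves this property, so the image is not tidy. Lemma 7.2 gives the second bound. ∎

*Proof of Theorem 3.1.* By (4), (7) and Lemmas 7.6 and 7.7,
$$a=\frac TL(\ln L)^{O(1)},\qquad q=e^{-L^2/r}\,\frac TL\,(\ln L)^{O(1)},$$
where the exponents may have either sign. In particular $q\ge L^{-K-1}$.

A packet that does not become close is lost after an active step, or has an active step of level above $D$, or reaches step $M$. By Lemma 4.1, (3) and (4), we get $1-q=\Theta(\mu T)$. Therefore
$$\rho:=\frac q{1-q}=\frac rL\,e^{-L^2/r}(\ln L)^{O(1)}=L\,e^{-L^2/r}(\ln L)^{O(1)}.$$
By Lemma 7.7, the packet becomes close without being delivered with probability $o(q)$. By (3) and (N1), it is delivered without becoming close with probability $o(q)$. Lemma 4.1 now gives $\alpha=(1+o(1))q$. ∎

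## 8 Discussion

Information crosses the network in about $L$ updates, so one might expect that $r\gg L$ suffices for counting. The true requirement is nearly quadratic in $L$, because a whole path must survive while the count travels along it. Theorem 3.2 shows that this cost comes from reporting to a single parent. Under the degree assumption of Theorem 3.1, loop prevention and faster failure detection can reduce the threshold by at most a factor of two if they change only the choice of parents.

The results have three limitations.

- For constant degree, we prove failure below $\frac12L^2/\ln L$. We prove that the estimate reaches the size of the root's component only when $r\gg L^2\ln L$. The sharp constant remains open.
- Theorem 3.1 concerns the mean, as [1] does. We prove concentration only for $r\gg L^2\ln L$ and growing degree. Closer to the threshold, rare large values may contribute substantially to the mean.
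- Theorem 3.1 assumes fixed random rankings. The simulator in [1] instead keeps the current parent in a tie. Of our results, only Theorem 3.2 is stated for that rule.

## 9 Appendix

### 9.1 Proof of Lemma 6.3

There are $L^{O(1)}$ blocks and steps, so we may treat them one at a time.

**Regular paths.** Sample the nodes of a path of length at most $D$ independently from the population of $H_J$, or from the lifetime classes in (N4). Each birth time has density at most $\mu$. For a given $s$, therefore,
$$e^{-u}(1-\mu u)\le P(s-\tau_v(s)>u)\le e^{-u}.$$
Successive delays along the path have conditional means in $[1-\mu,1]$ and exponential tails. The martingale Bernstein inequality bounds the probability of a deviation of $L^{2/3}/2$ by $e^{-\Omega(L^{1/3})}$. Each $\tau_v$ is monotone, so it suffices to check integer $s$. A union bound shows that the path is irregular with probability at most $e^{-L^{1/4}}$.

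**(N1).** This follows from tail bounds for sums of exponentials, and from $(1+\mu)^{-M/2}=L^{-\omega(1)}$.

**(N2).** Apart from $o$ and $X_0$, the population of $H_J$ is Poisson with mean $N(1+2\Delta\mu)$. Each member is unstable with probability $L^{-1+o(1)}$. Since $\lambda L^{-2\eta}\gg\ln N$, the Chernoff bound gives both degree statements for all nodes simultaneously.

The probability that the nodes adjacent to a given node have $n$ idle cells is at most $(L^{O(1)}e^{-\gamma})^n$. For $n\ge L^{3\eta}$ this is $N^{-\omega(1)}$.

For the balls, explore layer by layer. At layer $i$, multiply the previous bound by $\lambda(1+2\Delta\mu)$. Allow a further factor $1+L^{-\eta}$ for $i=1$ and $1+\lambda^{-i/4}$ for $i\ge2$. Each bound fails with probability $N^{-\omega(1)}$. The claim follows because $(1+2\Delta\mu)^D=e^{O(\ln^4L)}$, whereas $\lambda^{h}\ge e^{\ln^5L}$.

**(N3).** By (N1), the last update of a live node precedes its last tick by at most $\ln^2L$. Along a fixed walk, follow last ticks and subtract a further $\ln^2L$ at each move. This gives lower bounds for the times $s_i$. The delays to the ticks are independent exponentials even if nodes repeat, since they involve disjoint time intervals.

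So a fixed walk of length at most $D$ goes back more than $\Delta/2$ with probability at most $2^De^{-\Delta/8}$. Until it does so, a valid walk lies in $H_J$. That graph has $e^{O(L\ln L)}$ such walks, and it is independent of the clocks. A union bound finishes the argument.

**(N4).** Grow a breadth-first tree from $o$. At depth $i$, admit only unexplored nodes with the prescribed lifetime. That class has mean size $Ne^{-6b\mu}$. Up to depth $D'$, the explored fraction of the network is at most $\lambda^{-2h}$. The Chernoff bound, with the tolerances used for (N2), gives at least
$$\tfrac12\big(\lambda e^{-6b\mu}\big)^{D'}=\Omega(\lambda^{D'})$$
leaves, except with negligible probability. By Markov's inequality, at most half of them have irregular paths, again except with negligible probability.

**(N5).** Condition on everything except the priorities, and assume (N2). The trajectory up to the first arrival at $v$ does not depend on $\pi_v$. So the priorities of each new holder are independent and uniform. Apply the Chernoff bound on a geometric grid of values of $\theta$. Each failure has probability $e^{-\Omega(h)}$.

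**(N6).** A violation contains a subgraph with at most $D$ edges of the following form: a cycle, a possibly empty path joining it to $*$, and a bounded number of further paths. There are $L^{O(1)}$ such shapes, each with a bounded number of edge ends at $*$. Since $|U_k|=L^{O(1)}$, there are $L^{O(1)}$ choices for these ends.

Deleting the subgraph's edges and its nodes other than $*$ does not change $U_k$. By the Mecke formula, the expected number of such subgraphs with $n$ nodes other than $*$ and $e$ edges is at most
$$L^{O(1)}\big(N(1+2\Delta\mu)\big)^np^{e}\le e^{O(\ln^4L)}\,\lambda^{e}N^{\,n-e}.$$

If there are two cycles, then $e\ge n+2$ and this is $N^{-1+o(1)}$. If there is one cycle, then $e=n+1$ and the bound is $e^{O(\ln^4L)}\lambda^{e-L}$. This is negligible for $e<D-h$, and it is $e^{O(\ln^4L)}$ for all $e\le D$.

Requiring a specified path to be irregular multiplies the bound by $e^{-L^{1/4}}$. Requiring $L/10$ specified nodes to live until $t_J+\Delta'$ multiplies it by at most
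$$e^{-\mu(\Delta'-\Delta)L/10}\le e^{-(\ln^5L)/20}.$$
Both products are negligible. ∎
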